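# Privacy-Preserving Distributed Average Consensus with Dependent Data: Which Partial Sums Must Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** When corrupt nodes disconnect a network, exact average consensus reveals the sum of the data in each honest component. These sums serve as the benchmark for private consensus, and the benchmark is usually analyzed for independent data. We ask what replaces it when the data are dependent vectors and the output only needs a small mean squared error. We show that the honest components merge into *clusters*, which are determined by a single-letter condition on the data distribution. Every accurate protocol reveals the cluster sums, whatever the dimension and the amount of interaction. Conversely, a single protocol has vanishing output error and, for all coalitions at once, keeps the adversary's error bounded away from zero on every partial sum that splits a cluster. Among smooth densities, the classical benchmark remains valid on all networks exactly when the density is a product density times a log-convex function of the total. For Gaussian data, the clusters are given by a semidefinite feasibility problem.

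## I. Introduction

Devices that average their measurements usually observe related phenomena, so their private data are dependent. Dependence is normally counted as a threat, because one node's data then says something about another's. It is also a resource: nodes with dependent observations can agree on a secret key even if the adversary relays every message between them.

Li, Gundersen, Lopuhaä-Zwakenberg and Heusdens [1, Prop. 1] show that a protocol which outputs the exact sum also discloses the sum over each connected component of honest nodes. They call the resulting benchmark the *redefined ideal world*, and they use it to assess their quantized protocol ADQSP. They take the data to be independent and regard this as no loss of generality. Their impossibility argument requires an error-free output, whereas a quantized or truncated iteration is only approximately correct. This raises the following question.

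*If the data are dependent and the output error is merely small, which partial sums must the adversary learn?*

Key agreement alone does not answer it. The coordinates used to generate a key must themselves be averaged, and making their average public can destroy the key.

Earlier work falls into two categories. The first studies private aggregation using randomness that is independent of the data, where connectivity conditions govern what can be hidden [1]–[4]. Nonlinear aggregates are treated in [5].

The second studies dependent sources and public discussion. It includes key agreement [6]–[9], computing a function while hiding its value [10], and minimizing the leakage of omniscience or of a computed function [11]. In these models the parties need not deliver an output to the adversary. Körner and Marton [12] and Han and Kobayashi [13] study delivering a function to a decoder losslessly and without interaction.

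The closest result is that of Gohari, Günlü and Kramer [9, Cor. 1]. Specialized to two nodes with finite alphabets and an eavesdropper who is handed their sum, it gives a positive key rate when the score (2) below is positive for two points with the same sum. Our protocol uses their swapped-block form of Maurer's advantage distillation [6], together with the syndrome method of [12]. To our knowledge, the cluster structure, the converse for approximate outputs and the classification of distributions are new.

### A. Paper contribution

1. We partition the honest nodes into clusters and prove that accurate protocols must reveal a partial sum if and only if it ranges over a union of clusters. This holds on every network, for both discrete and real-valued data.
2. The converse rests on an entropy inequality satisfied by all interactive protocols. For Gaussian data it becomes a determinant inequality for the adversary's error covariance.
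3. We classify the smooth distributions for which the clusters always equal the components. Even the number of nodes can matter. Three positively correlated Gauss–Markov sensors attached to a corrupt hub must each reveal their data, but four need not.

### B. Outline and notation

Section II gives the model. Section III defines clusters and states the impossibility result, and Section IV presents the protocol. Section V relates the results to the independent case, Section VI gives examples, and Section VII concludes. Longer proofs are in the appendices.

We write $[k]=\{1,\dots,k\}$. Relative entropy is $D(\cdot\|\cdot)$, where a random variable stands for its law. Differential entropy is $h$ and binary entropy is $h_2$. Logarithms are natural, except that discrete entropies are in bits.

## II. Preliminaries

### A. Average consensus with dependent data

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $\mathcal V=[n]$. Node $i$ holds row $S_i$ of an $n\times d$ matrix $S$. The columns $S(1),\dots,S(d)$ are independent and have a publicly known law $p$ of one of two types:

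- **(F)** a strictly positive probability mass function on $\{0,\dots,L\}^n$, with $L\ge1$;
- **(R)** a strictly positive continuous density on $\mathbb R^n$ with finite second moments and $|\log p(s)|\le C(1+\|s\|^2)$ for some $C$.

We write $p_d$ for the law of $d$ columns. For $\mathcal A\subseteq\mathcal V$ let $X_{\mathcal A}=\sum_{i\in\mathcal A}S_i$. Since $n$ is known, averaging is equivalent to computing $W=X_{\mathcal V}$.

Nodes have independent private randomness and no pre-shared keys. A protocol has finitely or countably many rounds. In each round, a node sends each neighbor a measurable function of its data, its randomness and the messages it has received. A message may have an encrypted part and a clear part. Finally, node $i$ outputs an estimate $\hat W_i$.

### B. Adversary model

As in [1], a passive coalition $\mathcal V_c$ cooperates with an eavesdropper. We assume $\emptyset\ne\mathcal V_c\ne\mathcal V$. The view $\mathcal O$ contains the data and randomness of the corrupt nodes, all messages on edges touching $\mathcal V_c$, and the clear parts of all other messages.

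Let $\mathcal V_{h,1},\dots,\mathcal V_{h,k}$ be the components of the graph induced by the honest nodes $\mathcal V_h$. For $K\subseteq[k]$ put $\mathcal V_K=\bigcup_{j\in K}\mathcal V_{h,j}$.

### C. Performance metrics

The output error and the adversary's error are

$$
e=\max_i\frac1d\,\mathbb E\|\hat W_i-W\|^2,\qquad 
\operatorname{mmse}(\mathcal A)=\frac1d\,\mathbb E\big\|X_{\mathcal A}-\mathbb E[X_{\mathcal A}\mid\mathcal O]\big\|^2. \tag{1}
$$

A set $\mathcal A\subseteq\mathcal V_h$ is **exposed** if the supremum of $\operatorname{mmse}(\mathcal A)$, over all $d$ and all protocols with $e\le\varepsilon$, tends to zero as $\varepsilon\to0$.

In case (F) we also use the mutual information metric of [1]. The least leakage rate of node $i$ is

$$
\Lambda_i=\lim_{\varepsilon\to0}\ \inf\ \frac1d\,I(S_i;\mathcal O),
$$

where the infimum ranges over the same dimensions and protocols.

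## III. Problem analysis and impossibility result

### A. Bonded components and clusters

Given two columns $u,v$ and $K\subseteq[k]$, let $u^K,v^K$ be the columns obtained by exchanging their entries in $\mathcal V_K$. Thus $u^K$ equals $v$ on $\mathcal V_K$ and equals $u$ elsewhere. Define the score

$$
c_K(u,v)=\log\frac{p(u)\,p(v)}{p(u^K)\,p(v^K)}. \tag{2}
$$

**Definition 1.** Let $T\subseteq[k]$ be nonempty. A *$T$-pair* is a pair of columns that agree outside $\mathcal V_T$ and have the same total. The set $T$ is *bonded* if $|T|=1$, or if some finite list of $T$-pairs $(u_r,v_r)$, with repetitions allowed, satisfies

$$
\sum_r c_K(u_r,v_r)>0\qquad\text{for every }\emptyset\ne K\subsetneq T. \tag{3}
$$

The list supplies two explanations of the same totals, and any partial exchange between them makes the pair less likely. In case (F), condition (3) is the strict feasibility of a finite linear program.

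**Lemma 1.** *The union of two intersecting bonded sets is bonded.*

*Proof.* For a $T$-pair we have $c_K=c_{K\cap T}$, which is zero if $K\cap T\in\{\emptyset,T\}$. Concatenate the lists of the two sets. Since the sets intersect, every nontrivial cut of their union splits at least one of them. Its total score is therefore positive. ∎

Hence the maximal bonded sets $T$ partition $[k]$. We call the corresponding node sets $\mathcal V_T$ **clusters**.

### B. An inequality satisfied by every protocol

Let $S'$ be a fresh sample from the conditional law of $S$ given $\mathcal O$. Choose $t\in[d]$ uniformly and independently, and put $(U,U')=(S(t),S'(t))$. This pair is exchangeable, both of its marginals are $p$, and

$$
\operatorname{mmse}(\mathcal A)=\tfrac12\,\mathbb E\Big(\sum_{i\in\mathcal A}(U_i-U_i')\Big)^2. \tag{4}
$$

Let $U^K$ equal $U'$ on $\mathcal V_K$ and $U$ elsewhere.

**Proposition 1.** (Resampling one side of a cut cannot lower the entropy.) *For every protocol and every $K\subseteq[k]$,*

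$$
D(U^K\|p)\le f(K):=\mathbb E\log p(U)-\mathbb E\log p(U^K). \tag{5}
$$

*Equivalently, the entropy of $U^K$ is at least that of $U$.*

*Proof.* See Appendix A. ∎

### C. Impossibility result: cluster sums cannot be hidden

**Theorem 1.** *Every cluster is exposed.*

*Proof.* See Appendix B. ∎

The theorem places no limit on the dimension, the rounds, the message alphabets or the use of encryption between honest neighbors.

## IV. Proposed protocol

We first show how a cluster can generate a key while also delivering the sums of the coordinates it uses. To *publish* a message means to flood it through the network. Published real numbers are rounded to a step $\Delta$, so every message is a finite bit string.

### A. Two patterns with the same sums

Fix a coalition and a cluster $\mathcal V_T$ with $|T|\ge2$, and take a list satisfying (3). Let $a$ be the matrix with columns $u_1,v_1,u_2,v_2,\dots$, with the whole sequence repeated $m$ times. Form $b$ by interchanging each $u_r$ with $v_r$. Let $N$ be the number of columns.

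The matrices $a$ and $b$ have the same column sums, agree outside $\mathcal V_T$, and satisfy $p_N(a)=p_N(b)$. They differ on each component $j\in T$, since otherwise (3) would fail for $K=\{j\}$.

For $K\subseteq T$, let $a^K$ take the rows in $\mathcal V_K$ from $b$ and the remaining rows from $a$. Then

$$
p_N(a^K)=p_N(a)\exp\Big(-m\sum_r c_K(u_r,v_r)\Big).
$$

Let $Q=\{0\}$ in case (F) and $Q=[0,\tau)^{n\times N}$ in case (R). Choose $m$ large and then, by continuity, $\tau$ small, so that every $x\in Q$ satisfies

$$
\sum_{\emptyset\ne K\subsetneq T}p_N(a^K+x)\le\frac{p_N(a+x)+p_N(b+x)}{200},
\qquad \frac9{11}\le\frac{p_N(a+x)}{p_N(b+x)}\le\frac{11}9. \tag{6}
$$

We also take $\tau$ small enough that $a+Q$ and $b+Q$ have disjoint projections onto the rows of each component in $T$. Let $2\alpha>0$ be the probability that a block of $N$ columns lies in $a+Q$.

### B. Details of the proposed approach

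**Algorithm 1** (summation with key generation). The input is $B$ blocks of $N$ columns. Put $M=\lfloor\alpha B\rfloor$. Fix a binary matrix $\mathbf H$ with $M$ columns and at most $M/4$ rows whose kernel contains no nonzero vector of weight at most $M/50$. For large $M$ such a matrix exists by the Gilbert–Varshamov bound, since $h_2(1/50)<1/4$.

1. *Selection.* For each block, every component in $T$ and every node outside $\mathcal V_T$ publishes whether its rows lie in the projection of $(a+Q)\cup(b+Q)$. A component performs this test over its encrypted internal edges. The first $M$ blocks with only positive answers are selected. If there are fewer than $M$, all blocks are published and the key is set to zero.
2. *Bits.* A selected block equals $a^K+x$ for a unique $K\subseteq T$ and $x\in Q$. Component $j$ knows the bit $\mathbb 1[j\in K]$ and collects these bits into $\beta_j\in\mathbb F_2^M$. The block is called *mixed* if $K\notin\{\emptyset,T\}$.
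3. *Syndromes.* Each component in $T$ publishes $\mathbf H\beta_j$. All nodes decode the differences $\beta_j-\beta_{j'}$ by minimum weight and declare the union of their supports mixed.
4. *Summation.* Unselected blocks and blocks declared mixed are published. For the remaining blocks, each node publishes only its row of $x$, and the output is computed from the column sums of $a+x$.
5. *Key.* Each component in $T$ applies the same public random two-universal hash function to its bits in the remaining blocks, obtaining $\lfloor M/2\rfloor$ bits.

The full protocol does not know the coalition. It divides the last $\lfloor d/2\rfloor$ coordinates evenly among all pairs consisting of a possible coalition and one of its clusters, and runs Algorithm 1 for each pair. A cluster consisting of one component instead distributes a random key over its encrypted edges.

The keys protect the first $\lfloor\eta d\rfloor$ columns, denoted $S^\circ$, for a small constant $\eta>0$. Put $q(s)=\lfloor s\rfloor\bmod(L+1)$. In case (F) this is $s$ itself. In case (R) we fix any integer $L\ge1$.

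Choose $\ell$ with $2^\ell>nL$. For each protected column, every cluster reads masks in $\mathbb Z_{2^\ell}$ from its key for all but one of its nodes. The last mask is chosen to make the sum zero. Node $i$ adds all its masks, from all coalitions, to $q(S_i(t))$. It publishes the result modulo $2^\ell$, together with the remainder $S_i(t)-q(S_i(t))$. The masks cancel in the total. Any unused coordinates are published.

### C. Output accuracy and privacy

For a given coalition, let $\mathcal O_{\rm ideal}$ contain the following information about $S^\circ$: the corrupt data, all remainders, and the sum of the values $q(S_i(t))$ over each cluster. In case (F) the remainders vanish, so this is just the corrupt data and the cluster sums.

**Theorem 2.** (Performance of the proposed protocol.) *There are $\eta,\kappa>0$ and $d_0$, depending only on $p$, $\mathcal G$ and $L$, such that the following hold for all $d\ge d_0$ and $\Delta>0$.*

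1. *The output error satisfies $e\le2n^2\Delta^2+2^{-\kappa d}$.*
2. *For every coalition, $(S^\circ,\mathcal O)$ is within total variation distance $2^{-\kappa d}$ of a pair $(S^\circ,\mathcal O^*)$ for which $S^\circ\to\mathcal O_{\rm ideal}\to\mathcal O^*$ is a Markov chain.*

*Proof.* See Appendix C. ∎

### D. Redefined ideal world for dependent data

Together, the two theorems answer our question.

**Corollary 1.** *A set of honest nodes is exposed if and only if it is a union of clusters. In case (F), an honest node $i$ has $\Lambda_i=H(S_i(1))$ if and only if $\{i\}$ is a cluster.*

*Proof.* See Appendix D. ∎

## V. Connection to the independent case

For independent data all scores vanish, and the clusters are the components. Theorem 1 then gives an approximate-output version of [1, Prop. 1]. The next result identifies exactly how far independence can be relaxed.

**Theorem 3.** *Let $n\ge4$, and let $p$ be of type (R) with $\log p\in C^3$. The following are equivalent.*

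1. *For every connected graph on $\mathcal V$ and every coalition, every honest component is exposed.*
2. *There are functions $\phi_1,\dots,\phi_n$ and a convex function $g$ such that*

$$
\log p(s)=g(s_1+\dots+s_n)+\sum_i\phi_i(s_i). \tag{7}
$$

*Proof.* See Appendix E. ∎

Suppose that, given a random parameter $\theta$, the data are independent with densities proportional to $\exp(\theta s_i+\phi_i(s_i))$. The total is then sufficient for $\theta$, and (7) holds because Laplace transforms are log-convex. A common Gaussian signal observed in independent Gaussian noises of equal variance is an example.

If the noise variances $\sigma_i^2$ are not all equal, the mixed derivatives of $\log p$ are proportional to $\sigma_i^{-2}\sigma_j^{-2}$. They are then not all equal, so (7) fails and some network has an honest component that is not exposed.

## VI. Gaussian and binary examples

**Proposition 2.** *Let $p$ be Gaussian with covariance $\Sigma$ and precision matrix $J=\Sigma^{-1}$.*

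1. *A set $T$ with $|T|\ge2$ is bonded if and only if there is a matrix $Y\succeq0$, supported on $\mathcal V_T\times\mathcal V_T$, such that $Y\mathbf 1=0$ and*

$$
\sum_{i\in\mathcal V_K,\ j\in\mathcal V_{T\setminus K}}J_{ij}Y_{ij}<0\qquad\text{for every }\emptyset\ne K\subsetneq T.
$$

2. *For any protocol, put $Z=\frac1d\sum_t\mathbb E\operatorname{Cov}(S(t)\mid\mathcal O)$. Let $Z^K$ retain the entries of $Z$ with exactly one index in $\mathcal V_K$ and be zero elsewhere. Then*

$$
\det(\Sigma-Z^K)\ge\det\Sigma\qquad\text{for every }K\subseteq[k]. \tag{8}
$$

*Proof.* With $z=v-u$, the score of a $T$-pair is $-\sum_{i\in\mathcal V_K,\,j\in\mathcal V_{T\setminus K}}J_{ij}z_iz_j$. A list of pairs gives $Y=\sum_rz_rz_r^\top$, and a spectral decomposition of $Y$ gives a list of pairs.

For the second claim, $U^K$ has covariance $\Sigma-Z^K$. Proposition 1 gives $h(U^K)\ge h(U)$, and the Gaussian law maximizes entropy for a given covariance. ∎

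In the following examples, $\mathcal G$ is a star. Only the hub is corrupt, and its data are independent of those of the leaves. Every leaf is a component, so the benchmark of [1] concedes all the data.

### A. Two Gaussian sensors

Let the leaves have unit variances and correlation $\rho$. Then (8) reads $|\rho-Z_{12}|\le|\rho|$. Since $Z_{11}+Z_{22}+2Z_{12}\le e$, every protocol satisfies

$$
\operatorname{mmse}(\{1\})+\operatorname{mmse}(\{2\})\le e+4\max(0,-\rho). \tag{9}
$$

At $\rho=0.99$ the sensors share about $2.8$ bits of mutual information per coordinate. Nevertheless, the hub's error on either input is at most the output error. For every $\rho<0$ the sensors are bonded, and neither is exposed. Inequality (9) also shows that their protection must fade as $\rho\uparrow0$.

### B. A Gauss–Markov chain

Let $k$ leaves have covariance $\rho^{|i-j|}$ with $0<\rho<1$. The nonzero off-diagonal entries of $J$ are those between consecutive leaves, and they are negative.

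*For $k\le3$, every leaf is exposed.* No two leaves are bonded, since their matrix $Y$ would have a nonpositive off-diagonal entry. Bonding all three would require $Y_{12}>0$ and $Y_{23}>0$, which contradicts $Y_{12}+Y_{22}+Y_{23}=0$.

*For $k\ge4$, no nonempty proper subset of the leaves is exposed.* Take unit vectors in the plane at angles $4\pi(i-1)/(3(k-1))$ for $i\in[k]$. All angular gaps are less than $\pi$, so suitable positive multiples $y_i$ of these vectors sum to zero. Consecutive vectors make an angle of at most $4\pi/9$, so $\langle y_i,y_{i+1}\rangle>0$. Every cut separates some consecutive pair. The Gram matrix of the $y_i$ therefore bonds all the leaves.

### C. Two binary sensors

Let two leaves hold uniform bits that agree with probability $\varphi\in(0,1)$. The only nontrivial pair is $(0,1),(1,0)$, and its score is $2\log((1-\varphi)/\varphi)$. Hence $\Lambda_1=1$ for $\varphi\ge\frac12$, and $\Lambda_1<1$ for $\varphi<\frac12$.

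Standard arguments show that the gain can be large:

$$
h_2(\varphi)\le\Lambda_1\le h_2(\varphi)+\varphi.
$$

For the lower bound, write $H(S_1\mid\mathcal O)=I(S_1;S_2\mid\mathcal O)+H(S_1\mid S_2,\mathcal O)$. Public discussion cannot increase mutual information [6], [7], so the first term is at most $d(1-h_2(\varphi))$. By Fano's inequality applied to each coordinate, the second term divided by $d$ tends to zero with $e$.

For the upper bound, leaf 2 publishes a Slepian–Wolf code of rate $h_2(\varphi)+o(1)$ [16]. Leaf 1 decodes it and publishes its estimate of $S_1+S_2$, which has entropy rate $h_2(\varphi)+\varphi+o(1)$. Subtracting both rates from $1+h_2(\varphi)$, and using $H(S_2\mid S_1,\mathcal O)=o(d)$, gives $H(S_1\mid\mathcal O)\ge d(1-h_2(\varphi)-\varphi-o(1))$. At $\varphi=0.01$, the leakage is thus below $0.091$ bits per coordinate.

## VII. Conclusion

For approximate average consensus, independence is a substantive assumption. The partial sums that must leak are exactly those over unions of clusters, and for smooth densities the clusters always equal the components precisely under (7).

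We have determined which sums can be protected, but not the largest possible amount of protection. Our protocol requires knowledge of $p$, its protected fraction may be very small, and it discloses many of the other coordinates. Finding the optimal leakage rate inside a cluster remains open.

## Appendix A: Proof of Proposition 1

We first derive the standard rectangle property of protocols (see, e.g., [14]) in the form we need. Almost surely, the conditional law of $S$ given $\mathcal O$ is

$$
\pi_{\mathcal O}(ds)=p_d(s)\,\nu_0(ds_{\mathcal V_c})\prod_{j=1}^k\nu_j(ds_{\mathcal V_{h,j}}), \tag{10}
$$

where the $\nu_j$ are $\sigma$-finite measures depending on $\mathcal O$, and $\nu_0$ is concentrated at the corrupt data.

To see this, run the protocol under a reference law $\gamma$ with independent entries, uniform in case (F) and standard normal in case (R). Let $\Xi_j$ be the data and randomness of component $j$, and let $\mathcal O_t$ be the view after round $t$. The $\Xi_j$ are independent given $\mathcal O_0$.

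Every message entering a component belongs to the view. Hence the contribution of component $j$ to the view in round $t$ is a function of $(\Xi_j,\mathcal O_{t-1})$. The contribution of the corrupt nodes is a function of $\mathcal O_{t-1}$. Conditional independence is therefore preserved in each round, and it passes to $\mathcal O$ by martingale convergence. By Bayes' rule, the posterior under $p_d$ is this product posterior multiplied by $p_d/\gamma$ and normalized. Since $\gamma$ factorizes, (10) follows.

Let $\mathsf P$ be the law of $(\mathcal O,S,S')$. Let $\mathsf P^K$ be the law of $(\mathcal O,S^K,S'^K)$, obtained by exchanging the rows in $\mathcal V_K$. Put $C_K=\sum_tc_K(S(t),S'(t))$, which is integrable under either (F) or (R).

The exchange preserves the product of two copies of $\prod_j\nu_j$, and it changes the sign of $C_K$. Thus (10) gives $d\mathsf P^K/d\mathsf P=\exp(-C_K)$, and

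$$
D(\mathsf P^K\|\mathsf P)=\mathbb E_{\mathsf P^K}[-C_K]=\mathbb E_{\mathsf P}[C_K]=2d\,f(K).
$$

The last equality uses exchangeability. On the other hand,

$$
D(\mathsf P^K\|\mathsf P)\overset{(a)}\ge2D\big((\mathcal O,S^K)\,\|\,(\mathcal O,S)\big)\overset{(b)}\ge2D(S^K\|p_d)\overset{(c)}\ge2d\,D(U^K\|p).
$$

For (a), note that $\mathcal O$ has the same law under both measures and that $\mathsf P$ is a product given $\mathcal O$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies, and the two terms are equal by symmetry. Step (b) is data processing. Step (c) applies the same superadditivity to the columns, followed by convexity. This proves (5). Expanding $D(U^K\|p)$ gives the entropy form. ∎

## Appendix B: Proof of Theorem 1

Suppose that a cluster is not exposed. Then there is a sequence of protocols, of arbitrary dimensions, along which $e\to0$ while the adversary's error on that cluster stays above a positive constant.

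*Step 1: passing to a limit.* The associated pairs $(U,U')$ have fixed marginals, so their laws are tight. Pass to a weakly convergent subsequence, and from now on let $(U,U')$ denote the limit. It is exchangeable, has marginals $p$, and satisfies $U=U'$ on $\mathcal V_c$.

The fixed marginals also make $\|U\|^2+\|U'\|^2$ uniformly integrable along the sequence. Hence expectations of continuous functions of at most quadratic growth converge. This applies to (4) and to each $f(K)$. By lower semicontinuity of relative entropy, (5) holds in the limit. In particular, $f\ge0$.

The output of a corrupt node is a function of $\mathcal O$, so $\operatorname{mmse}(\mathcal V)\le e$. By (4), the limit satisfies

$$
w:=\sum_iU_i=\sum_iU_i'\qquad\text{almost surely}.
$$

*Step 2: sets with $f=0$ have known sums.* Suppose $f(T)=0$, and put $\xi=\sum_{i\in\mathcal V_T}(U_i'-U_i)$. By (5), $U^T$ has law $p$. Its total is $w+\xi$, so

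$$
\mathbb E(w+\xi)^2=\mathbb Ew^2.
$$

Interchanging $U$ and $U'$ fixes $w$ and negates $\xi$, so $\mathbb E[w\xi]=0$. Therefore $\xi=0$ almost surely.

*Step 3: a finest partition has bonded parts.* Since $U^{[k]}=U'$, we have $f([k])=0$. Among the partitions of $[k]$ into nonempty sets with $f=0$, choose one with the most parts.

Let $T$ be a part with $|T|\ge2$. By Step 2, $(U,U^T)$ is almost surely a $T$-pair. For $\emptyset\ne K\subsetneq T$, exchanging its entries in $\mathcal V_K$ produces $U^K$ and $U^{T\setminus K}$. Hence

$$
\mathbb E\,c_K(U,U^T)=f(K)+f(T\setminus K)-f(T)=f(K)+f(T\setminus K).
$$

This quantity is positive. Otherwise both nonnegative terms would vanish, and the partition could be refined. There are finitely many cuts $K$, so the law of large numbers shows that a long enough list of independent samples of $(U,U^T)$ satisfies (3). Thus $T$ is bonded.

Every part therefore lies in a maximal bonded set, and each maximal bonded set is a union of parts. By Step 2, $U$ and $U'$ have the same sum over every cluster. By (4), the adversary's error on every cluster tends to zero along the subsequence, a contradiction. ∎

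## Appendix C: Proof of Theorem 2

*Agreement.* Consider one run of Algorithm 1. Each block passes the selection test independently with probability at least $2\alpha$. Given that a block passes with offset $x$, the probability of $K$ is proportional to $p_N(a^K+x)$. By (6), the block is mixed with probability at most $1/200$.

Say that the run *fails* if fewer than $M$ blocks pass, or if more than $M/100$ selected blocks are mixed. By Hoeffding's inequality, failure has probability exponentially small in $B$.

If the run does not fail, each difference $\beta_j-\beta_{j'}$ has weight at most $M/100$ and is decoded correctly. The mixed blocks are then identified exactly. Every remaining block equals $a+x$ or $b+x$, and these have the same column sums. All components in $T$ also obtain the same key.

*Secrecy of the key.* Condition on all test announcements, the exact offsets of the selected blocks, the set of mixed blocks, and the exact contents of all mixed and unselected blocks. This information determines whether the run fails, and it determines the corrupt data in the run. Suppose that the run does not fail.

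The common bits of the unmixed blocks are conditionally independent. By (6), each takes either value with probability at most $0.55$. Their min-entropy is therefore at least

$$
0.99M\log_2(1/0.55)\ge0.85M.
$$

The conditioning determines all differences $\beta_j-\beta_{j'}$. Apart from the choice of hash function, the only further information published is thus a single syndrome of at most $M/4$ bits.

We use the leftover hash lemma in the following form [15]. If a string has min-entropy at least $\mu$ and at most $\sigma$ bits of side information are disclosed, then a random two-universal hash of length $\lambda$ is within total variation distance $2^{(\lambda+\sigma-\mu)/2}$ of a uniform string independent of the side information and the hash function. Here this distance is at most $2^{-M/20}$.

There are at most $n2^n$ runs, on disjoint coordinates, and each has $M$ proportional to $d$. A cluster needs at most $n\ell\eta d$ key bits. All keys are therefore long enough if $\eta\in(0,\frac12)$ is sufficiently small.

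*Accuracy.* If no run fails, the masks cancel. Since $2^\ell>nL$, the sum of the values $q(S_i(t))$ is recovered exactly. Every output coordinate then has error at most $n\Delta$.

If a run fails, the additional error in each coordinate is bounded by a constant $C'$ depending only on the patterns and on $2^\ell$. Thus $e\le2n^2\Delta^2+2C'^2\Pr(\text{some run fails})$, which proves the first claim for small $\kappa$ and large $d$.

*Privacy.* Fix the actual coalition. Give the adversary all data and randomness used in the runs for other coalitions, as well as the unused coordinates. This information is independent of $S^\circ$ and of the runs for the actual coalition.

Replace the keys of the actual clusters by independent uniform strings, each shared correctly within its cluster. By the preceding bounds, this changes the joint law by an exponentially small amount in total variation. Call the resulting view $\mathcal O^*$.

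After the known masks are subtracted, the masked values of each cluster are uniform subject only to their sum. That sum is the cluster's sum of the values $q(S_i(t))$. Everything else in $\mathcal O^*$ depends on $S^\circ$ only through the remainders and the corrupt data. This proves the Markov property. ∎

## Appendix D: Proof of Corollary 1

Unions of clusters are exposed by Theorem 1 and the triangle inequality.

Suppose that $\mathcal A$ is not a union of clusters. Choose $i\in\mathcal A$ and $j\notin\mathcal A$ in the same cluster. Consider two columns that have the same remainders, agree outside $\{i,j\}$, and have $(q(s_i),q(s_j))$ equal to $(0,1)$ and $(1,0)$, respectively. They give the same ideal view but different sums over $\mathcal A$. Since $p$ is positive, the expected conditional variance $v_0$ of $X_{\mathcal A}(1)$ given its ideal view is positive.

Give the adversary $\mathcal O_{\rm ideal}$ in addition to $\mathcal O$. In each protected column, the unknown part of $X_{\mathcal A}$ then lies in $[0,nL]$, so we may restrict to estimates with squared error at most $(nL)^2$. Theorem 2 gives

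$$
\operatorname{mmse}(\mathcal A)\ge\frac{\lfloor\eta d\rfloor}{d}\,v_0-(nL)^22^{-\kappa d}.
$$

Letting $d\to\infty$ and $\Delta\to0$ shows that $\mathcal A$ is not exposed.

Now assume (F). If $\{i\}$ is a cluster, rounding the conditional mean recovers all but an expected fraction $4\operatorname{mmse}(\{i\})$ of the entries of $S_i$. Theorem 1 and Fano's inequality give $H(S_i\mid\mathcal O)/d\to0$ as $e\to0$.

If $\{i\}$ is not a cluster, the two columns above show that one entry of $S_i$ can be guessed from its ideal view with probability at most some $\gamma_0<1$. Under the proposed protocol, $S_i$ can therefore be guessed with probability at most $\gamma_0^{\lfloor\eta d\rfloor}+2^{-\kappa d}$. Conditional entropy is at least the negative logarithm of the guessing probability. Hence $H(S_i\mid\mathcal O)$ grows linearly in $d$, and $\Lambda_i<H(S_i(1))$. ∎

## Appendix E: Proof of Theorem 3

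By Corollary 1, the first statement means that no graph and coalition admit a bonded set of two or more components.

Assume (7), and take a $T$-pair with total $w$. After an exchange, the totals are $w+\xi$ and $w-\xi$ for some $\xi$. The terms $\phi_i$ cancel, so

$$
c_K=2g(w)-g(w+\xi)-g(w-\xi)\le0.
$$

Thus (3) cannot hold.

Conversely, assume the first statement. Put $F=\log p$ and denote its partial derivatives by subscripts. Given distinct nodes $i,j,l$, take a star centered at a fourth node, add the edge $jl$, and corrupt every node except $i,j,l$. The honest components are $\{i\}$ and $\{j,l\}$. They are not bonded, so every pair has nonpositive score.

Apply this to $u=s$ and $v=s+tz$, where $(z_i,z_j,z_l)=(1,\lambda-1,-\lambda)$ and the other entries of $z$ vanish. Dividing the score by $t^2$ and letting $t\to0$ gives

$$
(\lambda-1)F_{ij}(s)-\lambda F_{il}(s)\le0\qquad\text{for every }\lambda\in\mathbb R.
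$$

Hence $F_{ij}=F_{il}\ge0$. Since the triple was arbitrary, all off-diagonal second derivatives equal a single function $\psi\ge0$.

For distinct $i,j,l$ we have $\partial_l\psi=\partial_lF_{ij}=\partial_iF_{jl}=\partial_i\psi$. Thus $\psi$ depends only on $\sum_is_i$. Choose $g$ with $g''(\sum_is_i)=\psi(s)$, which makes $g$ convex. All mixed second derivatives of $F(s)-g(\sum_is_i)$ vanish, so this function is a sum of functions of one variable. This proves (7). ∎
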